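\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}:}

\title{A Simple Proof for Distributed Sampling of Colorings:\\ Replaying a Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Sampling} a uniform proper coloring is a basic test of what a network can do by local communication. Fischer and Ghaffari, and independently Feng, Hayes, and Yin, showed that $O(\log(n/\eps))$ rounds suffice to sample within total variation distance $\eps$ on an $n$-node graph of maximum degree $\Delta$, given $\alpha\Delta$ colors for any $\alpha>2$.

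We give a self-contained proof of this theorem by two short inductions, each concerning one update of one node. The nodes compute the outcome of a sequential Metropolis scan, in the order of their identifiers, by repeatedly replaying their own updates. The factor $2/\alpha$ controls both the convergence of the scan and the error of the replay. The proof needs no coupling of simultaneous updates, no path coupling, no marking probability, and no random clocks.
\end{abstract}

\section{Introduction}

Feng, Sun, and Yin \cite{FSY} initiated the study of distributed algorithms that output a \emph{uniformly random} solution of a locally checkable problem. The central example is proper coloring.

\paragraph{Sequential Sampling}
In a \emph{Metropolis update}, a node proposes one of $q$ colors at random and adopts it unless a neighbor has it. If $q>2\Delta$, repeating such updates, one node at a time, quickly gives an almost uniform proper coloring \cite{Jerrum,SS}.

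\paragraph{Local Sampling}
A distributed sampler should achieve the effect of about $n\log n$ such updates in about $\log n$ rounds, however large $\Delta$ is. Neighbors must therefore work at the same time. Most of the effort in the known proofs goes into controlling their interference, and this is the step that we simplify.

\subsection{The Result, and Related Work}

We prove the main theorem of Fischer and Ghaffari \cite{FG}, which was found independently by Feng, Hayes, and Yin \cite{FHY18}.

\begin{theorem}\label{thm:main}
Let $\alpha>2$ and $0<\eps<1$. On every $n$-node graph of maximum degree $\Delta$, with $q=\alpha\Delta$ colors, $O(\log(n/\eps))$ rounds suffice to output a coloring whose distribution is within total variation distance $\eps$ of the uniform distribution on proper $q$-colorings. The hidden constant depends only on $\alpha$.
\end{theorem}

The earlier algorithms of \cite{FSY} need either an extra factor $\Delta$ in the number of rounds or $\alpha>2+\sqrt2$. Smaller palettes can now be reached with much heavier tools. A recent preprint \cite{BCF} proves optimal sequential mixing for every $\alpha>1$ and large $\Delta$. As pointed out in \cite{DSV}, bounds of this kind carry over to the distributed setting through the simulation theorem of \cite{FHY21}. Our aim is an elementary proof for $\alpha>2$ and all $\Delta$.

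\begin{remark}
We use a different algorithm from \cite{FG,FHY18} and make no claim about the mixing time of their chain. For $\alpha=2+\delta$ and small $\delta$, our hidden constant is $O(\delta^{-2}\log(1/\delta))$, while their proofs give $O(\delta^{-2})$. Theorem~\ref{thm:main} does not restrict the message size, but their algorithm uses only $O(\log n)$-bit messages. Appendix~\ref{app:short} recovers this feature too.
\end{remark}

\subsection{The Sampling Technique, and Related Approaches}

Two routes to Theorem~\ref{thm:main} are known. The first designs a new Markov chain in which a small random fraction of the nodes propose colors simultaneously. One proves that its conflict rule is reversible, applies path coupling, and tunes the fraction so that interference does not destroy the contraction. Fischer and Ghaffari \cite{FG} build the coupling breadth-first and sum over the paths along which a disagreement can spread. The proof of Feng, Hayes, and Yin \cite{FHY18}, the simplest we know of, confines the disagreement to one neighborhood by a two-stage coupling and a case analysis.

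The second route takes a sequential mixing theorem as input and simulates the continuous-time chain driven by Poisson clocks. Feng, Hayes, and Yin \cite{FHY21} observe that a random proposal can usually be decided before the neighbors' colors are known, and they bound the length of the resulting dependency chains. Liu and Yin \cite{LY} fix all the randomness and compute the trajectory by fixed-point iteration, which they analyze using correlated sampling and the influence matrix. These simulation theorems are far more general than Theorem~\ref{thm:main}, and their proofs are longer.

\paragraph{Replaying a Scan}
We take the second route but discard the clocks. The chain we simulate visits the nodes in the order of their identifiers, over and over. Each node guesses its whole color history. In every round, it recomputes this guess from the guesses of its neighbors, always with the same proposals.

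A fixed order looks unsuitable, since even one sweep can contain a chain of $n$ updates each of which reads the previous one. However, a wrong guess at a neighbor affects an update only if the proposal is one of two colors: the guessed one or the true one. Summed over all neighbors, errors are passed on with a factor of at most $2\Delta/q$. The hypothesis $\alpha>2$ says exactly that this factor is below $1$.

The iteration is that of Liu and Yin \cite{LY}, adapted to a scan; see also \cite{GZ} for such Picard iterations of Metropolis chains. The use of the low sensitivity of a random proposal comes from \cite{FHY21}. The convergence of the scan (Lemma~\ref{lem:mix}) is Dobrushin's classical argument \cite{Dob} with the color count of \cite{Jerrum,SS}; see \cite{DGJ} for scans. We prove it in full. Our contribution is the observation that at this threshold any fixed order can be simulated, with an analysis that reduces to the two-term recursion \eqref{eq:rec}.

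\subsection{Notation and Preliminaries}

\paragraph{Model}
We use the $\mathsf{LOCAL}$ model \cite{Linial}. The nodes of $G=(V,E)$ have private randomness and exchange messages with their neighbors in synchronous rounds. They know $q$, $\Delta$, $\eps$, and $\log n$. We write $N(v)$ for the set of neighbors of $v$, and $u<v$ if $u$ has a smaller identifier than $v$.\footnote{Identifiers are not essential. Random labels of $\lceil\log_2(n^2/\eps)\rceil$ bits are distinct with probability at least $1-\eps/2$, and they can be exchanged within the round bound even bit by bit. Condition on the labels and run the algorithm with error $\eps/2$.} Throughout, $\mu$ is the uniform distribution on proper $q$-colorings, which exist since $q>\Delta$, and
\[
\rho:=\frac{2\Delta}{q}=\frac{2}{\alpha}<1 .
\]

\paragraph{Total Variation Distance}
For distributions $P,Q$ on a finite set, $\dtv(P,Q)=\sum_c\max\{P(c)-Q(c),0\}$. A random variable inside $\dtv$ stands for its distribution. The only outside fact we use is that $\dtv(P,Q)$ is the minimum of $\Pr[x\ne y]$ over all couplings of $x\sim P$ and $y\sim Q$.

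\section{Replaying a Scan}

\paragraph{The Scan}
Start with the coloring $X^0$ in which every node has color $1$. In each \emph{sweep} $t=1,\dots,T$, apply a Metropolis update to every node, in increasing order. The update of $v$ in sweep $t$ is called $(v,t)$. It uses an independent uniform proposal $c_v^t\in[q]$. At that moment, a neighbor $u$ has been updated $t_u$ times, where $t_u=t$ if $u<v$ and $t_u=t-1$ otherwise. So the color of $v$ after sweep $t$ is
\begin{equation}\label{eq:scan}
X_v^t=\begin{cases}
c_v^t & \text{if } c_v^t\ne X_u^{t_u}\text{ for all }u\in N(v),\\
X_v^{t-1} & \text{otherwise.}
\end{cases}
\end{equation}

\paragraph{Stationary Distribution}
An update at $v$ keeps a proper coloring proper. It moves between two distinct proper colorings with probability $1/q$ if they differ only at $v$, and with probability $0$ otherwise. These probabilities are symmetric, so every update preserves $\mu$.

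\paragraph{The Distributed Algorithm}
Each node $v$ draws its proposals $c_v^1,\dots,c_v^T$ once. After round $k$, it holds a \emph{guess} $Z_v^0(k),\dots,Z_v^T(k)$ for its history $X_v^0,\dots,X_v^T$. For $k=0$, all entries are $1$. In round $k\ge1$, it sends its identifier and its guess to its neighbors. It then sets $Z_v^0(k)=1$ and replays its updates $t=1,\dots,T$ against the guesses it has received:
\begin{equation}\label{eq:guess}
Z_v^t(k)=\begin{cases}
c_v^t & \text{if } c_v^t\ne Z_u^{t_u}(k-1)\text{ for all }u\in N(v),\\
Z_v^{t-1}(k) & \text{otherwise.}
\end{cases}
\end{equation}
After $R$ rounds, it outputs $Z_v^T(R)$.

We show in Section~\ref{sec:mix} that $X^T$ is almost uniform, and in Section~\ref{sec:guess} that the output is very likely to equal $X^T$.

\subsection{Bounding the Distance to the Uniform Distribution}\label{sec:mix}

\begin{lemma}\label{lem:mix}
$\dtv(X^T,\mu)\le n\rho^T$.
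\end{lemma}

\begin{proof}
Run a second scan $Y$ from $Y^0\sim\mu$, so that $Y^T\sim\mu$. We couple the two scans one update at a time. Suppose that $v$ is next and that the current colorings are $x$ and $y$. Let $A$ and $B$ be the sets of colors on $N(v)$ in $x$ and $y$. The new color of $v$ has the respective distributions
\[
P(c)=\frac{\one[c\notin A]+|A|\,\one[c=x_v]}{q},
\qquad
Q(c)=\frac{\one[c\notin B]+|B|\,\one[c=y_v]}{q}.
\]
By symmetry, assume $|A|\le|B|$. Then $q\,(P(c)-Q(c))\le\one[c\in B\setminus A]+\Delta\,\one[c=x_v\ne y_v]$. Each color in $B\setminus A$ is $y_u$ for some neighbor $u$ with $x_u\ne y_u$. Hence
\begin{equation}\label{eq:tv}
\dtv(P,Q)\le\frac1q\Bigl(\sum_{u\in N(v)}\one[x_u\ne y_u]+\Delta\,\one[x_v\ne y_v]\Bigr).
\end{equation}
Couple the new colors so that they differ with probability $\dtv(P,Q)$.

Suppose that before the update the scans disagree at each node with probability at most $p$. Taking expectations in \eqref{eq:tv}, afterwards they disagree at $v$ with probability at most $2\Delta p/q=\rho p$. Nothing changes at the other nodes. So the bound $p$ stays valid throughout a sweep, and at its end the bound $\rho p$ holds at every node. Thus $\Pr[X_v^T\ne Y_v^T]\le\rho^T$, and a union bound over $v$ completes the proof.
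\end{proof}

\subsection{Bounding the Probability of a Wrong Guess}\label{sec:guess}

Let $\lambda=\sqrt\rho$ and $w(k,t)=\max_v\Pr[\,Z_v^s(k)\ne X_v^s\text{ for some }s\le t\,]$.

\begin{lemma}\label{lem:guess}
For all $k\ge0$ and $0\le t\le T$, we have $w(k,t)\le\lambda^k/(1-\lambda)^t$.
\end{lemma}

\begin{proof}
Since $w(k,0)=0$ and $w(0,t)\le1$, we may assume $k,t\ge1$. Suppose that the \emph{first} wrong entry of $v$'s guess after round $k$ is entry $t$. Then $c_v^t$ is accepted in exactly one of \eqref{eq:scan} and \eqref{eq:guess}. So for some neighbor $u$,
\[
\text{the colors $X_u^{t_u}$ and $Z_u^{t_u}(k-1)$ differ, and $c_v^t$ is one of them.}
\]
The rules \eqref{eq:scan} and \eqref{eq:guess} only refer backwards in the order of the scan. These two colors are therefore functions of the proposals that precede $(v,t)$, and $c_v^t$ is independent of them. As $t_u\le t$, the displayed event has probability at most $w(k-1,t)\cdot 2/q$. Summing over the neighbors, and adding the probability of a wrong entry before $t$, we get
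\begin{equation}\label{eq:rec}
w(k,t)\le w(k,t-1)+\rho\,w(k-1,t).
\end{equation}
By induction on $k+t$, the right-hand side is at most
\[
\frac{\lambda^k}{(1-\lambda)^{t-1}}+\frac{\lambda^{k+1}}{(1-\lambda)^{t}}=\frac{\lambda^k}{(1-\lambda)^t}.\qedhere
\]
\end{proof}

\paragraph{Wrap-Up}
Fix an integer $C=C(\alpha)$ with $\lambda^C\le\rho(1-\lambda)$, and set
\[
T=\bigl\lceil\log_{\alpha/2}(2n/\eps)\bigr\rceil,\qquad R=CT=O(\log(n/\eps)).
\]
By Lemma~\ref{lem:guess}, $w(R,T)\le\rho^T$, so the output differs from $X^T$ with probability at most $n\rho^T$. Together with Lemma~\ref{lem:mix}, its distance from $\mu$ is at most $2n\rho^T\le\eps$. This proves Theorem~\ref{thm:main}.\qed

\appendix
\section{Short Messages}\label{app:short}

This appendix is not needed for Theorem~\ref{thm:main}. Let neighbors first exchange their identifiers and proposals, which takes $O(T)$ rounds with $O(\log n)$-bit messages. A guess can then be sent as $T$ accept/reject bits. This is $O(\log n)$ bits whenever $\eps\ge n^{-O(1)}$.

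To handle every $\eps$, we let the nodes wait instead of guess, following \cite{FHY21}. Call an update \emph{pending} until it is executed. A pending update $(u,s)$ \emph{blocks} a later update $(v,t)$ of a neighbor $v$ if $c_v^t$ equals $c_u^s$ or the current color of $u$. In each round, every node $v$ executes its first pending update $(v,t)$ unless it is blocked, and announces the outcome with one bit. It can then evaluate \eqref{eq:scan} correctly. Indeed, if $X_u^{t_u}$ is not yet known to $v$, then it is the current color of $u$ or the proposal of a pending update $(u,s)$ with $s\le t_u$, and so it differs from $c_v^t$.

By induction along the scan, the round in which an update is executed depends only on its own proposal and earlier ones. Hence, in any given round, $(u,s)$ blocks $(v,t)$ with probability at most $2/q$ times the probability that $(u,s)$ is pending. Let $b(k,t)$ be the maximum over $v$ of the probability that $(v,t)$ is pending after $k$ rounds, with $b(k,0)=0$. An update stays pending only if the previous update of the same node was pending or it was itself blocked, so
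\[
b(k+1,t)\le b(k,t-1)+\rho\sum_{s=1}^t b(k,s).
\]
For $\theta=(1-\rho)/3$ we have $\theta+\rho/(1-\theta)\le1-\theta$, and induction on $k$ gives $b(k,t)\le(1-\theta)^k\theta^{-t}$. Thus $b(k,T)\le\rho^T$ for some $k=O(T)$. At that point all nodes output their current colors, and the wrap-up applies unchanged.

\begin{thebibliography}{BCF+26}

\bibitem[BCF+26]{BCF}
M.~Boban, X.~Chen, W.~Feng, H.~Guo, J.~Liu, K.~Liu, X.~Yang, and X.~Zhang.
Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.

\bibitem[DGJ06]{DGJ}
M.~Dyer, L.~A. Goldberg, and M.~Jerrum.
Dobrushin conditions and systematic scan. In \emph{APPROX--RANDOM}, 2006. ECCC TR05-075.

\bibitem[Dob68]{Dob}
R.~L. Dobrushin.
The description of a random field by means of conditional probabilities and conditions of its regularity. \emph{Theory Probab. Appl.}, 13(2):197--224, 1968.

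\bibitem[DSV26]{DSV}
V.~Dani, F.~Schager, and T.~de Vos.
Optimal distributed exact sampling of colorings of trees. arXiv:2612.40918.

\bibitem[FG18]{FG}
M.~Fischer and M.~Ghaffari.
A simple parallel and distributed sampling technique: Local Glauber dynamics. In \emph{DISC}, 2018. arXiv:1802.06676.

\bibitem[FHY18]{FHY18}
W.~Feng, T.~P. Hayes, and Y.~Yin.
Distributed symmetry breaking in sampling (optimal distributed randomly coloring with fewer colors). arXiv:1802.06953.

\bibitem[FHY21]{FHY21}
W.~Feng, T.~P. Hayes, and Y.~Yin.
Distributed Metropolis sampler with optimal parallelism. In \emph{SODA}, 2021. arXiv:1904.00943.

\bibitem[FSY17]{FSY}
W.~Feng, Y.~Sun, and Y.~Yin.
What can be sampled locally? In \emph{PODC}, 2017. arXiv:1702.00142.

\bibitem[GZ25]{GZ}
S.~Grazzi and G.~Zanella.
Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.

\bibitem[Jer95]{Jerrum}
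M.~Jerrum.
A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. \emph{Random Structures Algorithms}, 7(2):157--165, 1995.

\bibitem[Lin92]{Linial}
N.~Linial.
Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21(1):193--201, 1992.

\bibitem[LY22]{LY}
H.~Liu and Y.~Yin.
Simple parallel algorithms for single-site dynamics. In \emph{STOC}, 2022. arXiv:2111.04044.

\bibitem[SS97]{SS}
J.~Salas and A.~D. Sokal.
Absence of phase transition for antiferromagnetic Potts models via the Dobrushin uniqueness theorem. \emph{J. Stat. Phys.}, 86:551--579, 1997.

\end{thebibliography}
\end{document}
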